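# Sharp Robustness Bounds for Removal-Based Feature Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Removal-based feature attributions explain a prediction by querying the model on subsets of its $d$ features. Lin, Covert and Lee bounded their sensitivity to input and model perturbations, with a factor $2\sqrt d$ for the Shapley value. A recent Fourier argument of Banakh and Michno can be used to lower this factor to $\pi$. We prove that the optimal dimension-free factor for model perturbations is $\sqrt{2\pi}$. For input perturbations, the optimal factor is $\sqrt{\pi/2}$ in the $\ell_1$ norm and $\sqrt{2\pi}$ in the $\ell_\infty$ norm, and we locate it between $1.595$ and $1.681$ in the $\ell_2$ norm. The main tool is a sharp Khintchine-type inequality for biased Bernoulli sums, integrated over the bias. We also give optimal or asymptotically optimal factors for the Banzhaf value, leave-one-out and RISE, and dimension-free bounds for LIME.

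## 1 Introduction

Feature attributions are a standard way to inspect a trained model. Many popular methods, including SHAP [12], LIME [16], RISE [15] and Occlusion [20], score features by withholding them and recording how the prediction responds [3]. Such scores are useful only if they are stable, and experiments show that small changes to the input or model can alter an explanation considerably [1, 5, 17].

Consider an image classifier with $196$ patches as features, and suppose that compressing it changes no prediction by more than $\varepsilon$. The guarantee of Lin, Covert and Lee [11] allows its Shapley attributions to move by $28\varepsilon$ in Euclidean norm, and by more if the patches are refined. This leads to our question: *By exactly how much can an attribution method amplify a perturbation?* We show that the attributions in this example move by less than $2.507\varepsilon$ at every resolution, and that $2.506\varepsilon$ would be false at high resolution.

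**Related work.** Khan et al. [9] proved input robustness bounds for SHAP, RISE and leave-one-out with a zero baseline. Lin et al. [11] treated input and model perturbations for baseline, marginal and conditional removal, and we adopt their framework. In both papers, the Euclidean bounds carry a factor $2\sqrt d$, or $\sqrt d$ for RISE. Wang and Jia [18] and Lin et al. also compare methods by their spectral norms, which concern Euclidean rather than entrywise changes in the $2^d$ subset predictions.

The closest result comes from complexity theory. Banakh and Michno [2, Lemma 5.19] bound the sum of squared Shapley values of a unate Boolean function by an absolute constant. They combine Owen's integral formula [14] with Minkowski's inequality and Parseval's identity at each bias. Although they do not discuss attributions, their argument extends to our setting, where it gives $\pi$ for model perturbations and $2$ for Euclidean input perturbations (Section 3.2). We treat these as the bounds to beat, and do not claim dimension independence itself as new.

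Our proof starts from the Fourier representation of the absolute value, as in Haagerup's work on the Khintchine inequality [6]. For unbiased signs, König et al. [10] and Yu [19] compare the first absolute moment with its Gaussian value, up to an error depending on the largest coefficient. Zhou [21] proves a sharp *lower* bound for an integrated first absolute moment of Bernoulli sums. We need an upper bound with no error term.

**Contribution.** This work sharpens both main theorems of [11]. (1) We express the optimal robustness factor of any linear summary technique as a finite-dimensional maximum. (2) We prove an integrated Khintchine inequality whose best constant is the Gaussian one. (3) We use it to find the optimal Shapley factor for model perturbations and for $\ell_1$ and $\ell_\infty$ input perturbations. For $\ell_2$ input perturbations, a gap of less than $5.4\%$ remains. (4) We treat the other summary techniques of [11], including LIME, which the main theorems there do not cover.

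## 2 Background

### 2.1 Notation

Let $f:\mathbb R^d\to\mathbb R$ be a model and let $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, we write $\bar S$ for its complement and $x_S$ for the corresponding subvector of $x$. The empty subvector has norm zero. The data distribution is $\mu$, and explained inputs lie in its support $\mathcal X$. For $p\in[0,1]$, the random set $\mathbf S_p\subseteq[d]$ contains each index independently with probability $p$.

### 2.2 Removal-based feature attributions

Following [3, 11], a method is specified by two choices.

**Feature removal.** The prediction $f(x_S)$ is the expectation of $f(x_S,\mathbf x_{\bar S})$ over the withheld features. These are fixed at $b_{\bar S}$ (*baseline*), drawn from their marginal under $\mu$ (*marginal*), or drawn from $\mu(\cdot\mid x_S)$ (*conditional*). In the last case, the completed input lies in $\mathcal X$.

**Summary technique.** Set $v_S=f(x_S)$. The attribution vector is $\phi(f,x)=Av$ for a matrix $A\in\mathbb R^{d\times 2^d}$. We consider five choices:

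- **Shapley:** $(Av)_j=\sum_{S\not\ni j}\frac{|S|!\,(d-|S|-1)!}{d!}(v_{S\cup\{j\}}-v_S)$.
- **Banzhaf:** $(Av)_j=2^{1-d}\sum_{S\not\ni j}(v_{S\cup\{j\}}-v_S)$.
- **Leave-one-out** (Occlusion): $(Av)_j=v_{[d]}-v_{[d]\setminus\{j\}}$.
- **Mean when included** (RISE): $(Av)_j=2^{1-d}\sum_{S\ni j}v_S$.
- **Weighted least squares** (LIME): $(Av)_j=\beta_j$, where $(\beta_0,\dots,\beta_d)$ minimizes $\sum_S w(S)\big(\beta_0+\sum_{k\in S}\beta_k-v_S\big)^2$ for a kernel $w>0$.

For the last choice, put $\rho=\max w/\min w$. The exponential kernel $w(S)=\exp(-(1-\sqrt{|S|/d})^2/\sigma^2)$ studied in [11] has $\rho=e^{1/\sigma^2}$ in every dimension.

### 2.3 Problem formulation

For each summary technique, we seek the smallest factors $h$ in

$$\|\phi(f,x)-\phi(f,x')\|_2\le g(\text{removal})\cdot h\cdot\|x-x'\|_q\qquad\textbf{(input perturbation)},\tag{1}$$

$$\|\phi(f,x)-\phi(f',x)\|_2\le h\cdot\|f-f'\|\qquad\textbf{(model perturbation)}.\tag{2}$$

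Here $\|f-f'\|$ is the supremum of $|f-f'|$ over $\mathbb R^d$ for baseline and marginal removal, and over $\mathcal X$ for conditional removal. The term $g(\text{removal})$ is defined in Lemma 1. We call a valid factor *asymptotically optimal* if its ratio to the smallest valid factor tends to $1$ as $d\to\infty$.

## 3 Preliminary results

We first reduce the problem to a question about $A$, and then develop the inequality needed for the Shapley value. The proofs appear in the appendices.

The input perturbation results use the assumptions of [11], with any $q\in[1,\infty]$ in place of $q=2$.

**Assumption 1.** The model satisfies $|f(x)-f(x')|\le L\|x-x'\|_q$ on $\mathbb R^d$.

**Assumption 2** (conditional removal only). We have $|f|\le B$, and $d_{TV}\big(\mu(\cdot\mid x_S),\mu(\cdot\mid x'_S)\big)\le M\|x_S-x_S'\|_q$ for all $S,x_S,x_S'$.

### 3.1 Prediction robustness to input and model perturbations

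The first lemma is due to Lin et al. [11, Lemmas 1, 3, 5 and 6], whose proof works for every $q$.

**Lemma 1.** *Let $g(\text{removal})=L$ for baseline or marginal removal, and $g(\text{removal})=L+2BM$ for conditional removal. For every $S$,*

$$|f(x_S)-f(x'_S)|\le g(\text{removal})\,\|x_S-x_S'\|_q,\qquad |f(x_S)-f'(x_S)|\le\|f-f'\|.$$

Each perturbation therefore confines the change in $v$ to a box. For $m_S\ge0$, writing $\|Av\|_2=\max_{\|u\|_2=1}\langle A^\top u,v\rangle$ gives

$$\max_{|v_S|\le m_S}\|Av\|_2=\max_{\|u\|_2=1}\sum_S|(A^\top u)_S|\,m_S.\tag{3}$$

**Definition 1.** The model and input factors of $A$ are

$$h_{\rm mod}(A)=\max_{\|u\|_2=1}\sum_S|(A^\top u)_S|,\qquad h_q(A)=\max_{\|u\|_2=\|\delta\|_q=1}\sum_S|(A^\top u)_S|\,\|\delta_S\|_q.$$

Clearly $h_q\le h_{\rm mod}$. The reduction loses nothing, because Lipschitz models can realize every corner of the box.

**Lemma 2.** *For each of the three removal approaches, the smallest factors that make (1) and (2) valid for all admissible models, inputs and data distributions are $h_q(A)$ and $h_{\rm mod}(A)$, respectively.*

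### 3.2 Summary technique robustness

For $u\in\mathbb R^d$, define the centered Bernoulli sum

$$X_p(u)=\sum_{j=1}^d u_j\big(\mathbb 1\{j\in\mathbf S_p\}-p\big),\qquad \mathbb E X_p(u)^2=p(1-p)\|u\|_2^2 .$$

The next lemma is a dual form of Owen's formula [14].

**Lemma 3.** *For the **Shapley** value and any numbers $m_S\ge0$,*

$$\sum_S|(A^\top u)_S|\,m_S\le\int_0^1\frac{\mathbb E\big[|X_p(u)|\,m_{\mathbf S_p}\big]}{p(1-p)}\,dp,$$

*with equality if $\sum_j u_j=0$.*

Applying Cauchy–Schwarz at each $p$ gives

$$h_{\rm mod}\le\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi,\qquad h_2\le\int_0^1\frac{dp}{\sqrt{1-p}}=2.$$

This is the argument of [2] in dual form. If $X_p(u)$ were Gaussian, the first bound would improve by a factor $\sqrt{2/\pi}$. That improvement is false at a fixed bias, as $d=1$ and $p=1/2$ show. Our main technical result is that it holds after integrating over $p$, and even at each frequency separately.

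**Lemma 4.** *For every $\theta\in\mathbb R^d$, with $\tau=\|\theta\|_2^2/2$,*

$$\int_0^1\frac{1-\mathbb E\cos X_p(\theta)}{p(1-p)}\,dp\le\int_0^1\frac{1-e^{-\tau p(1-p)}}{p(1-p)}\,dp.$$

The proof treats $p$ as a complex variable and moves the integral to a path of steepest descent. Integrating over frequencies then gives the following.

**Proposition 1** (Integrated Khintchine inequality). *For every $d$ and every $u\in\mathbb R^d$,*

$$\int_0^1\frac{\mathbb E|X_p(u)|}{p(1-p)}\,dp\le\sqrt{2\pi}\,\|u\|_2 .$$

*No smaller constant is valid for all $d$.*

## 4 Feature attribution robustness: main results

We state both results in the format of [11], beginning with input perturbations.

**Theorem 1.** *Under Assumptions 1 and 2 with $q=2$,*

$$\|\phi(f,x)-\phi(f,x')\|_2\le g(\text{removal})\cdot h(\text{summary})\cdot\|x-x'\|_2,$$

*where*

$$h(\text{summary})=\begin{cases}\sqrt{\pi/2+\sqrt{\pi/2}}<1.681&\textbf{Shapley}\\ \sqrt2&\textbf{Banzhaf}\\ \sqrt{2\rho}&\textbf{weighted least squares}\\ \sqrt d+\sqrt{d-1}&\textbf{leave-one-out}\\ \sqrt{(d+1)/2}&\textbf{mean when included.}\end{cases}$$

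*The leave-one-out factor is optimal for every $d$. The Banzhaf and mean-when-included factors are asymptotically optimal. For the Shapley value, no factor below $\sqrt{8/\pi}>1.595$ is valid for all $d$.*

*Under the same assumptions with $q=1$ or $q=\infty$, the Shapley value satisfies (1) with $h=\sqrt{\pi/2}$ or $h=\sqrt{2\pi}$, respectively. Both factors are asymptotically optimal.*

For model perturbations, the Shapley constant is determined exactly.

**Theorem 2.** *For each removal approach,*

$$\|\phi(f,x)-\phi(f',x)\|_2\le h(\text{summary})\cdot\|f-f'\|,$$

*where*

$$h(\text{summary})=\begin{cases}\sqrt{2\pi}&\textbf{Shapley}\\ 2&\textbf{Banzhaf}\\ 2\sqrt\rho&\textbf{weighted least squares}\\ 2\sqrt d&\textbf{leave-one-out}\\ \sqrt d&\textbf{mean when included.}\end{cases}$$

*The Shapley factor is asymptotically optimal, so $\sqrt{2\pi}$ is the smallest constant valid in all dimensions. The Banzhaf, leave-one-out and mean-when-included factors are optimal for every $d$.*

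The last two upper bounds in Theorem 2 are those of [11]. The Banzhaf bound is the standard Bessel inequality for degree-one Fourier coefficients [13]. Table 1 collects the Shapley results.

**Table 1.** Factors for the Shapley value.

| Perturbation | Lin et al. [11] | Argument of [2] | This work | Lower bound as $d\to\infty$ |
|---|---|---|---|---|
| Model | $2\sqrt d$ | $\pi$ | $\sqrt{2\pi}$ | $\sqrt{2\pi}$ |
| Input, $\ell_\infty$ | – | $\pi$ | $\sqrt{2\pi}$ | $\sqrt{2\pi}$ |
| Input, $\ell_2$ | $2\sqrt d$ | $2$ | $1.681$ | $1.595$ |
| Input, $\ell_1$ | – | $\pi/2$ | $\sqrt{\pi/2}$ | $\sqrt{\pi/2}$ |

Theorem 2 also quantifies the cost of the efficiency axiom. A *probabilistic value* scores each feature by an average of its marginal contributions. A *random-order value* takes this average over a random ordering of the features, which makes the scores sum to $v_{[d]}-v_\emptyset$.

**Corollary 1.** *The minimum of $h_{\rm mod}$ over probabilistic values is $2$, attained by the Banzhaf value. The minimum over random-order values is attained by the Shapley value and tends to $\sqrt{2\pi}$ as $d\to\infty$.*

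## 5 Discussion

The main theorems of [11] assign the same factor to Shapley, Banzhaf and leave-one-out. The optimal factors separate all three. Leave-one-out can amplify a perturbation by order $\sqrt d$, while the other two are stable uniformly in $d$. In high dimension, the worst-case sensitivity of Shapley to model changes is $\sqrt{\pi/2}\approx1.25$ times that of Banzhaf.

Proposition 1 also has a consequence outside attribution. Let $T_0=0,T_1,\dots,T_d$ be the partial sums of a zero-sum vector $u$ in uniformly random order. Kac's formula [8] states that $\mathbb E\max_kT_k=\sum_{k\ge1}\mathbb E T_k^+/k$, so the expected range is $\sum_{k\ge1}\mathbb E|T_k|/k$. For the Shapley matrix and $0<k=|S|<d$,

$$(A^\top u)_S=\binom dk^{-1}\Big(\frac1k+\frac1{d-k}\Big)\sum_{j\in S}u_j .$$

The expected range therefore equals $\frac12\|A^\top u\|_1\le\sqrt{\pi/2}\,\|u\|_2$. Thus the Brownian bridge value in Feller's limit theorem [4] is an upper bound for every finite sequence.

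Some questions remain open. We do not determine the Shapley constant for $\ell_2$ input perturbations, although we conjecture that it is $\sqrt{8/\pi}$. We do not claim that the least squares factors are optimal when $\rho>1$. Our lower bounds use distributions with $M=0$, so they do not show that the term $2BM$ is necessary. Finally, all results are worst-case statements about exactly computed attributions, and trained models may be considerably more stable.

## A Proofs: prediction robustness

**Lemma 1.** *For every $S$, we have $|f(x_S)-f(x'_S)|\le g(\text{removal})\|x_S-x_S'\|_q$ and $|f(x_S)-f'(x_S)|\le\|f-f'\|$.*

*Proof.* With the law of $\mathbf x_{\bar S}$ held fixed, replacing $x_S$ by $x_S'$ changes the expectation by at most $L\|x_S-x_S'\|_q$. For conditional removal the law changes too, which adds at most $2B\,d_{TV}\le2BM\|x_S-x_S'\|_q$. For the second claim, both models are averaged against the same law, and that law is supported on the set over which $\|f-f'\|$ is taken. ∎

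**Lemma 2.** *The smallest valid factors in (1) and (2) are $h_q(A)$ and $h_{\rm mod}(A)$.*

*Proof.* Validity follows from Lemma 1 and (3).

For optimality, first use the baseline $b=0$ and the input $x=(4,\dots,4)$. Let $y^S=(x_S,0_{\bar S})$. These $2^d$ points are at mutual $\ell_q$ distance at least $4$. Choose $u,\delta$ attaining $h_q(A)$, let $\epsilon_S\in\{\pm1\}$ be the sign of $(A^\top u)_S$, and define

$$f(y)=\sum_S\epsilon_S\,\kappa\big(\|y-y^S\|_q\big),\qquad\kappa(t)=\max\{0,\min\{t,2-t\}\}.$$

The summands are $1$-Lipschitz and vanish outside disjoint open balls of radius $2$. If $y$ and $y'$ lie in the balls of distinct sets $S$ and $T$, then

$$|f(y)|+|f(y')|\le4-\|y-y^S\|_q-\|y'-y^T\|_q\le\|y-y'\|_q.$$

Hence $f$ is $1$-Lipschitz, and $|f|\le1$. With $x'=x+\delta$, we have $f(x_S)=0$ and $f(x_S')=\epsilon_S\|\delta_S\|_q$. It follows that

$$\langle u,\phi(f,x')-\phi(f,x)\rangle=h_q(A).$$

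For (2), choose $u$ attaining $h_{\rm mod}(A)$, use $\kappa(t)=\max\{0,1-t\}$, and take $f'=0$. Then $\|f-f'\|=1$ and $f(x_S)=\epsilon_S$, so $\langle u,\phi(f,x)-\phi(f',x)\rangle=h_{\rm mod}(A)$.

For marginal and conditional removal, take $\mu=\mathcal N(0,\eta^2I)$. The two approaches then coincide, with $\mathcal X=\mathbb R^d$ and $M=0$. As $\eta\to0$, all subset predictions converge to those for the baseline $0$, which gives the same lower bounds. ∎

## B Proofs: summary technique robustness

**Lemma 3.** *For the Shapley value and $m_S\geq 0$, we have $\sum_S|(A^\top u)_S|m_S\le\int_0^1\mathbb E[|X_p(u)|m_{\mathbf S_p}]\frac{dp}{p(1-p)}$, with equality if $\sum_ju_j=0$.*

*Proof.* The Beta integral, applied separately for $j\in S$ and $j\notin S$, gives

$$A_{jS}=\int_0^1p^{|S|}(1-p)^{d-|S|}\,\frac{\mathbb 1\{j\in S\}-p}{p(1-p)}\,dp.$$

Multiply by $u_j$, sum over $j$, and move the absolute value inside the integral. Multiplying by $m_S$ and summing over $S$ proves the inequality. If $\sum_ju_j=0$, then $\sum_ju_j(\mathbb 1\{j\in S\}-p)$ does not depend on $p$. Each integrand then has constant sign, so equality holds. ∎

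**Lemma 4.** *For $\theta\in\mathbb R^d$ and $\tau=\|\theta\|_2^2/2$,*

$$K:=\int_0^1\frac{1-\mathbb E\cos X_p(\theta)}{p(1-p)}\,dp\le\int_0^1\frac{1-e^{-\tau p(1-p)}}{p(1-p)}\,dp.$$

*Proof.* Both integrands lie in $[0,\tau]$, so both sides are continuous in $\theta$. We may therefore assume that $e^{i\theta_j}\ne1$ for every $j$.

**Step 1: complex bias.** For $p\in\mathbb C$, define

$$\Phi(p)=\prod_{j}e^{-ip\theta_j}\big(1-p+pe^{i\theta_j}\big)=e^{-i\Theta p}\prod_j\Big(1-\frac p{p_j}\Big),\tag{4}$$

where $\Theta=\sum_j\theta_j$ and $p_j=1/(1-e^{i\theta_j})$. Every $p_j$ has real part $1/2$. For $p\in[0,1]$, we have $\Phi(p)=\mathbb Ee^{iX_p(\theta)}$. The first product also shows that $\Phi(0)=\Phi(1)=1$ and $\Phi(1-\overline p)=\overline{\Phi(p)}$. Set

$$U(p)=\operatorname{Re}\int_0^p\frac{1-\Phi(\zeta)}{\zeta(1-\zeta)}\,d\zeta.$$

The integrand is entire, so the path does not matter. The symmetry of $\Phi$ gives $U(1/2)=K/2$. On the line $\operatorname{Re}\zeta=1/2$, the integrand is real and $d\zeta$ is imaginary. Hence

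$$U(p)=K/2\quad\text{whenever }\operatorname{Re}p=1/2.\tag{5}$$

Let $\Omega=\{\operatorname{Re}p<1/2\}$. The map $z(p)=p/(1-p)$ takes $\Omega$ onto the unit disc. Its inverse is $P(z)=z/(1+z)$, and $dz/z=dp/(p(1-p))$. Using principal logarithms and writing $z=z(p)$, define on $\Omega$ the holomorphic function

$$F(p)=\sum_j\Big[i\theta_jP(z)+\log(1+z)-\log\big(1+ze^{i\theta_j}\big)\Big].\tag{6}$$

Then $F(0)=0$ and $\Phi=e^{-F}$. By (4),

$$\operatorname{Re}F'(p)=\sum_j\operatorname{Re}\frac1{p_j-p}>0\qquad(p\in\Omega).\tag{7}$$

In particular, $|\Phi|$ decreases from left to right along horizontal lines in $\Omega$.

**Step 2: the path of steepest descent.** Let $\gamma:[0,\Lambda)\to\Omega$, with $0<\Lambda\le\infty$, be the maximal solution of

$$\gamma'=1/F'(\gamma),\qquad\gamma(0)=0.$$

It exists by (7), and it satisfies $F(\gamma(\lambda))=\lambda$. In particular, $\gamma(\lambda)\neq0$ for $\lambda>0$.

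As $\lambda\uparrow\Lambda$, the path eventually leaves every compact subset of $\Omega$. For $\Lambda<\infty$, this is the standard property of maximal solutions. For $\Lambda=\infty$, it holds because $F$ is bounded on compact sets. We claim that

$$|z(\gamma(\lambda))|\to1\quad\text{and}\quad U(\gamma(\lambda))\to K/2\qquad\text{as }\lambda\uparrow\Lambda.\tag{8}$$

On the path, $|\Phi|=e^{-\lambda}\le1$. By (4), the set $\{|\Phi|\le1\}$ meets each horizontal strip $\{|\operatorname{Im}p|\le Y\}$ in a bounded set. So every sequence $\lambda_n\uparrow\Lambda$ has a subsequence of one of two types.

- The points $\gamma(\lambda_n)$ converge to a point with real part $1/2$. Then both limits in (8) follow from continuity and (5).
- The numbers $y_n=\operatorname{Im}\gamma(\lambda_n)$ satisfy $|y_n|\to\infty$. Then $z(\gamma(\lambda_n))\to-1$. By (7), we have $|\Phi|\le1$ on the horizontal segment from $\gamma(\lambda_n)$ to $1/2+iy_n$. Hence (5) and Cauchy–Schwarz give
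$$\big|U(\gamma(\lambda_n))-K/2\big|\le\int_{\mathbb R}\frac{2\,dt}{|t+iy_n|\,|1-t-iy_n|}\le\frac{2\pi}{|y_n|}\to0.$$

This proves (8).

**Step 3: a formula for $K$.** Put $G(\lambda)=-\log|z(\gamma(\lambda))|$ for $0<\lambda<\Lambda$, and $G(\lambda)=0$ for $\lambda\ge\Lambda$. This function is nonnegative. By (8), it is continuous on $(0,\infty)$ and tends to $0$ at infinity. Since $\gamma'(0)\ne0$, we have $G(\lambda)=\log(1/\lambda)+O(1)$ as $\lambda\downarrow0$. Define

$$I(\lambda)=\int_0^\lambda G(s)\,ds.$$

On $(0,\Lambda)$, we have $G'=-\operatorname{Re}\frac{\gamma'}{\gamma(1-\gamma)}$, and $\Phi(\gamma(\lambda))=e^{-\lambda}$ is real. Integration by parts therefore gives

$$U(\gamma(\lambda))=-\int_0^\lambda(1-e^{-s})G'(s)\,ds=\int_0^\lambda e^{-s}G(s)\,ds-(1-e^{-\lambda})G(\lambda).$$

Let $\lambda\uparrow\Lambda$. By (8) and Tonelli's theorem,

$$\frac K2=\int_0^\infty e^{-s}G(s)\,ds=\int_0^\infty e^{-\lambda}I(\lambda)\,d\lambda.\tag{9}$$

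**Step 4: a differential inequality for $I$.** For $|z|<1$, let

$$Q(z)=\sum_j\theta_j^2\int_0^1(1-s)\,P\big(ze^{is\theta_j}\big)\,ds.$$

The function $\ell(t)=\log(1+ze^{it})$ satisfies $\ell'(t)=iP(ze^{it})$ and $\ell''(t)=-ze^{it}P'(ze^{it})$. By Taylor's formula, the $j$th summand in (6) is

$$\ell(0)+\theta_j\ell'(0)-\ell(\theta_j)=\theta_j^2\int_0^1(1-s)\,ze^{is\theta_j}P'\big(ze^{is\theta_j}\big)\,ds.$$

Thus $F(p)=zQ'(z)$ for $z=z(p)$. Since $Q(0)=0$ and $F(\gamma(s))=s$, it follows that

$$\operatorname{Re}Q\big(z(\gamma(\lambda))\big)=-\int_0^\lambda s\,G'(s)\,ds=I(\lambda)-\lambda G(\lambda).$$

For $|\zeta|=r<1$,

$$\operatorname{Re}P(\zeta)=\frac12-\frac{1-r^2}{2|1+\zeta|^2}\le\frac12-\frac{1-r}{2(1+r)}=\frac r{1+r}.$$

The weights in the definition of $Q$ have total mass $\tau$, so $\operatorname{Re}Q(z)\le\tau|z|/(1+|z|)$. We conclude that

$$I(\lambda)-\lambda G(\lambda)\le\frac{\tau}{1+e^{G(\lambda)}}\qquad(0<\lambda<\Lambda).\tag{10}$$

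**Step 5: comparison with the Gaussian.** Fix a real $p\in(0,1/2)$ and let $a=\log\frac{1-p}p>0$. The function $I(\lambda)-a\lambda$ has derivative $G(\lambda)-a$, which is positive near $0$ and negative for all large $\lambda$. It therefore attains its global maximum at some $\lambda_*>0$ with $G(\lambda_*)=a$. Since $a>0$, we have $\lambda_*<\Lambda$. By (10), the maximum is at most $\tau/(1+e^a)=\tau p$. Hence

$$I(\lambda)\le\lambda\log\frac{1-p}{p}+\tau p\qquad\text{for all }\lambda>0\text{ and }0<p\le\tfrac12,\tag{11}$$

where the case $p=1/2$ follows by continuity.

For $\lambda<\tau/4$, choose $p=p(\lambda)<1/2$ with $\tau p(1-p)=\lambda$. For $\lambda\ge\tau/4$, choose $p(\lambda)=1/2$. Let $I_0(\lambda)$ be the resulting right side of (11). It is continuous, with $I_0(0+)=0$. The terms involving $p'(\lambda)$ cancel on differentiating, so $I_0'(\lambda)=\log\frac{1-p(\lambda)}{p(\lambda)}$. Using (9) and integrating by parts twice,

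$$\begin{aligned}\frac K2&\le\int_0^\infty e^{-\lambda}I_0(\lambda)\,d\lambda=\int_0^{\tau/4}e^{-\lambda}I_0'(\lambda)\,d\lambda\\&=\int_0^{1/2}\log\frac{1-p}p\;d\big(1-e^{-\tau p(1-p)}\big)=\int_0^{1/2}\frac{1-e^{-\tau p(1-p)}}{p(1-p)}\,dp.\end{aligned}$$

The last integrand is symmetric about $1/2$, which completes the proof. ∎

**Proposition 1.** *We have $\int_0^1\mathbb E|X_p(u)|\frac{dp}{p(1-p)}\le\sqrt{2\pi}\|u\|_2$, and the constant is optimal.*

*Proof.* Let $Z_p\sim\mathcal N(0,p(1-p)\|u\|_2^2)$. Lemma 4 with $\theta=tu$ says that

$$\int_0^1\frac{\mathbb E[1-\cos(tX_p(u))]}{p(1-p)}\,dp\le\int_0^1\frac{\mathbb E[1-\cos(tZ_p)]}{p(1-p)}\,dp.$$

Recall that $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$. Integrating in $t$ and applying Tonelli's theorem,

$$\int_0^1\frac{\mathbb E|X_p(u)|}{p(1-p)}\,dp\le\int_0^1\frac{\mathbb E|Z_p|}{p(1-p)}\,dp=\sqrt{\frac2\pi}\,\|u\|_2\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\sqrt{2\pi}\,\|u\|_2.$$

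For optimality, let $d\ge2$ and $n=2\lfloor d/2\rfloor$, and define

$$u^{(d)}_j=(-1)^j\,n^{-1/2}\,\mathbb 1\{j\le n\}.\tag{12}$$

This is a unit vector whose entries sum to zero. By the central limit theorem, $X_p(u^{(d)})$ converges in distribution to $\mathcal N(0,p(1-p))$ for each $p$. Fatou's lemma, applied to the expectation and then to the integral, shows that the integrals have lower limit at least $\sqrt{2\pi}$. ∎

## C Proofs: main results

**Proof of Theorems 1 and 2.** By Lemma 2, it suffices to estimate $h_q(A)$ and $h_{\rm mod}(A)$. We use both sides of (3).

*Shapley, upper bounds.* Fix $\|u\|_2=\|\delta\|_q=1$ and put $c_S=|(A^\top u)_S|$. Lemma 3 and Proposition 1 give $\sum_Sc_S\le\sqrt{2\pi}$. Hence

$$h_\infty\le h_{\rm mod}\le\sqrt{2\pi}.$$

The Shapley matrix satisfies $A_{j\bar S}=-A_{jS}$. Therefore $c_{\bar S}=c_S$, and

$$\sum_Sc_S\|\delta_S\|_q=\frac12\sum_Sc_S\big(\|\delta_S\|_q+\|\delta_{\bar S}\|_q\big).\tag{13}$$

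For $q=1$, the expression in parentheses equals $1$, so $h_1=h_{\rm mod}/2\le\sqrt{\pi/2}$.

For $q=2$, it equals $\sqrt{1+2m_S}$, where $m_S=\|\delta_S\|_2\|\delta_{\bar S}\|_2$. We have

$$\mathbb E\,m_{\mathbf S_p}^2=p(1-p)\sum_{j\ne k}\delta_j^2\delta_k^2\le p(1-p).$$

Cauchy–Schwarz gives $\mathbb E[|X_p(u)|m_{\mathbf S_p}]\le p(1-p)$, so $\sum_Sc_Sm_S\le1$ by Lemma 3. Applying Cauchy–Schwarz to (13),

$$\Big(\sum_Sc_S\|\delta_S\|_2\Big)^2\le\frac14\Big(\sum_Sc_S\Big)\Big(\sum_Sc_S(1+2m_S)\Big)\le\frac{\sqrt{2\pi}\,(\sqrt{2\pi}+2)}4=\frac\pi2+\sqrt{\frac\pi2}.$$

*Shapley, lower bounds.* Take $u=u^{(d)}$ from (12) and $\delta=d^{-1/q}(1,\dots,1)$, with $1/\infty=0$. Lemma 3 holds with equality for this $u$. For each $p\in(0,1)$, the norm $\|\delta_{\mathbf S_p}\|_q$ converges in probability to $p^{1/q}$. The central limit theorem, Slutsky's lemma and Fatou's lemma give

$$\liminf_{d\to\infty}h_q\ge\sqrt{\frac2\pi}\int_0^1\frac{p^{1/q}}{\sqrt{p(1-p)}}\,dp.$$

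For $q=1,2,\infty$, the right side equals $\sqrt{\pi/2}$, $\sqrt{8/\pi}$ and $\sqrt{2\pi}$, respectively. Since $h_\infty\le h_{\rm mod}\le\sqrt{2\pi}$, we also obtain $h_{\rm mod}\to\sqrt{2\pi}$.

*Weighted least squares.* From here on, let $\mathbf S=\mathbf S_{1/2}$ and $\|\delta\|_2=1$. The fit $\hat v_S=\beta_0+\sum_{j\in S}\beta_j$ is an orthogonal projection of $v$ in the $w$-weighted inner product. Therefore

$$\frac{\|Av\|_2^2}4=\operatorname{Var}(\hat v_{\mathbf S})\le\frac{\mathbb E[w(\mathbf S)\hat v_{\mathbf S}^2]}{\min w}\le\frac{\mathbb E[w(\mathbf S)v_{\mathbf S}^2]}{\min w}\le\rho\,\mathbb Ev_{\mathbf S}^2 .$$

The constraint $|v_S|\le1$ gives $h_{\rm mod}\le2\sqrt\rho$. The constraint $|v_S|\le\|\delta_S\|_2$ gives $\mathbb Ev_{\mathbf S}^2\le1/2$, so $h_2\le\sqrt{2\rho}$.

*Banzhaf.* For $w\equiv1$, the regressors are independent, so $\beta_j=\mathbb E[v_{\mathbf S}\mid j\in\mathbf S]-\mathbb E[v_{\mathbf S}\mid j\notin\mathbf S]$. This is the Banzhaf value [7], and the upper bounds follow with $\rho=1$. For the lower bounds, take $u=(1,0,\dots,0)$ and $\delta_j=d^{-1/2}$. Since $|A_{1S}|=2^{1-d}$, we get $h_{\rm mod}\ge2$ and $h_2\ge2\,\mathbb E\sqrt{|\mathbf S|/d}\to\sqrt2$.

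*Leave-one-out.* If $|v_S|\le1$, then $|(Av)_j|\le2$. Equality holds for all $j$ when $v_{[d]}=1$ and every other entry is $-1$. So $h_{\rm mod}=2\sqrt d$.

If $|v_S|\le\|\delta_S\|_2$, then $|(Av)_j|\le1+\sqrt{1-\delta_j^2}$, and the triangle inequality gives $\|Av\|_2\le\sqrt d+\sqrt{d-1}$. Equality holds for $\delta_j=d^{-1/2}$, $v_{[d]}=1$ and $v_S=-\|\delta_S\|_2$ otherwise.

*Mean when included.* Here $(Av)_j=\mathbb E[v_{\mathbf S}\mid j\in\mathbf S]$. So $h_{\rm mod}=\sqrt d$, attained at $v\equiv1$. If $|v_S|\le\|\delta_S\|_2$, then

$$(Av)_j^2\le\mathbb E\big[\|\delta_{\mathbf S}\|_2^2\mid j\in\mathbf S\big]=\frac{1+\delta_j^2}2 .$$

Summing over $j$ gives $h_2\le\sqrt{(d+1)/2}$. For $\delta_j=d^{-1/2}$ and $v_S=\sqrt{|S|/d}$, the law of large numbers gives $\|Av\|_2/\sqrt d\to1/\sqrt2$. ∎

**Proof of Corollary 1.** Every row of a probabilistic value has $\ell_1$ norm $2$, so $h_{\rm mod}\ge2$. The Banzhaf value attains this by Theorem 2.

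For random-order values, we use the averaging argument that Lin et al. apply to the spectral norm [11, Lemma 10]. The function $h_{\rm mod}$ is convex in $A$ and invariant under relabeling the features. Averaging a random-order value over all $d!$ relabelings makes the ordering uniform, which gives the Shapley value. The Shapley value therefore minimizes $h_{\rm mod}$ in this class, and the limit follows from Theorem 2. ∎
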